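# The Exact Landscape-Free Search Rate of Softmin Dynamics at Every Noise Level

Claude

*Autonomous unpublished manuscript*

## Abstract

Softmin dynamics is a noisy particle method for non-convex optimization. Its known escape guarantee concerns vanishing noise: the quasipotential barrier out of a consensus is at most of order $1/\beta$. We prove a sharp guarantee at fixed noise. For every objective, target set, dimension, ensemble size $n$ and noise intensity $\sigma$, the swarm finds the target at a rate at least $(n-1)e^{-\omega n/(\beta\sigma)}$ times that of one Brownian particle, where $\omega=0.2784\ldots$ solves $\omega e^\omega=1/e$. In dimension two or more this constant is the best possible, for all $n$, $\beta$ and $\sigma$. Hitting-time bounds follow, with no metastability hypothesis and no dependence on barrier heights. In one dimension we bound the mean hitting time from every initial configuration in terms of the number of wells alone. A lower bound with the same exponent holds already for double wells started at consensus, so the cap valid uniformly over landscapes is $\omega n/\beta$ and grows with the ensemble. Finally, we find the exact constant when the sign reversal is removed from the drift. That dynamics has a cap of at most $2/\beta$, uniformly in the landscape, the noise and the ensemble size.

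## 1 Introduction

The time a Langevin particle needs to leave a well is exponential in the depth of the well. Anonymous (2026) proposed to avoid this cost by coupling $n$ particles $\mathbf x=(x_1,\dots,x_n)$ through the Softmin energy of an objective $f$,

$$J_\beta(\mathbf x)=\sum_{k=1}^n w_kf(x_k),\qquad w_k=\frac{e^{-\beta f(x_k)}}{\sum_l e^{-\beta f(x_l)}},\tag{1}$$

and running

$$\mathrm d\mathbf x_t=-n\nabla J_\beta(\mathbf x_t)\,\mathrm dt+\sqrt{2\sigma}\,\mathrm dB_t.\tag{2}$$

The main result of that paper, its Theorem 3.4, treats two adjacent wells in dimension one. It moves one particle while the others stay at the initial minimum. The barrier along this path is at most a constant $u_c<n/(e(n-1)\beta)$, whatever the true barrier.

This bounds a quasipotential, and it gives an exit time only under hypotheses that are left unverified. It also concerns the limit $\sigma\downarrow0$ at fixed $f$, whereas the reported experiments keep $\sigma$ fixed and make $f$ harder. The question raised by those experiments is whether the swarm, at a given noise level, is fast on *every* landscape.

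We answer this question exactly. Let $\Lambda_f(G)$ be the exponential rate at which the swarm finds a set $G$, and let $\sigma\lambda(G)$ be the same rate for one particle without drift. In every dimension $d\ge2$, for all $n\ge2$ and $\beta,\sigma>0$,

$$\inf_{f,\,G}\ \frac{\Lambda_f(G)}{\sigma\lambda(G)}=(n-1)\exp\Big(-\frac{\omega n}{\beta\sigma}\Big),\qquad \omega=W(1/e),\tag{3}$$

where $W$ is the Lambert function, defined by $W(t)e^{W(t)}=t$. The lower bound holds for $d=1$ too.

**Contributions.**

- **An exact rate at every noise level.** We prove (3) with no assumption on $f$ beyond smoothness (Theorem 3.2). It gives explicit, unconditional bounds on exit and hitting times in any dimension (Corollary 3.3).
- **The uniform barrier cap.** For $d=1$ we bound the mean hitting time from every start, uniformly over objectives with a given number of wells. The exponent $\omega n/\beta$ is attained by double wells started at consensus (Theorem 3.5). The smaller exponent $u_c$ is valid for each fixed landscape (Proposition 3.6), but for $n\ge3$ it is not valid uniformly.
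- **The price of sign reversal.** If the drift keeps only the Gibbs weights, the exact constant in (3) becomes $n(1-1/n)^{\max\{1,\,n/(\beta\sigma)\}}$. The factor $n$ then disappears from the cap (Theorem 4.1).

Appendix A states the analytic tools, and Appendix B contains the longer proofs.

### 1.1 Related work

**Softmin dynamics.** The closest work is Anonymous (2026). A preprint with the same title (Agazzi et al., 2025) states a small-noise exit exponent for Morse objectives, under nondegeneracy hypotheses and for large $n$. Both fix $f$ and let the noise vanish. We know of no earlier hitting-time bound for (2) that is uniform in $f$ at fixed noise.

**Other ways to lower barriers.** Landscape modification gives a log-Sobolev constant polynomial in the barrier height, for Morse objectives and a threshold placed between the two lowest local-minimum values (Choi & Wang, 2023). For infinite swapping, the barrier is paid at the higher of two temperatures (Menz et al., 2018). Dong & Tong (2020) bound the spectral gap of replica exchange for mixtures of well-behaved components. These works study mixing for other algorithms, under structural assumptions on the objective. Our proof shares one idea with the analysis of infinite swapping: it compares the invariant density with a sum of simpler densities.

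**Hitting times and capacities.** Zhang et al. (2017) control Langevin hitting times by a restricted Cheeger constant, which plays the role of our Dirichlet eigenvalue. Comparing Dirichlet forms under bounded changes of density goes back to Holley & Stroock (1987). Our bound from an arbitrary start uses the isocapacitary method of Maz'ya (1969). The extremal examples use the classical fact that the eigenvalue created by a small hole is asymptotic to its capacity (Ozawa, 1981); we prove the half that we need.

## 2 Leave-one-out structure of the Softmin energy

Let $J^{(k)}$ be the Softmin energy of the $n-1$ particles other than $x_k$, and set

$$N_k=\sum_{l\ne k}e^{-\beta(f(x_l)-J^{(k)})}.$$

Neither quantity depends on $x_k$. One can read $N_k$ as the effective number of other particles near the best value among them. We call $x_k$ a *leader* if $f(x_k)=\min_l f(x_l)$.

**Lemma 2.1 (Removing one particle).** *For every configuration and every $k$, we have $N_k\ge1$ and*

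$$J_\beta=\sum_{l=1}^n\frac{1-w_l}{n-1}\,J^{(l)},\tag{4}$$

$$J_\beta-J^{(k)}\le\frac1\beta W\Big(\frac1{eN_k}\Big)\le\frac\omega\beta,\tag{5}$$

$$0\le J_\beta-\min_l f(x_l)\le\frac1\beta W\Big(\frac{n-1}e\Big).\tag{6}$$

*The first inequality in (5) is an equality when $\beta(f(x_k)-J^{(k)})=1+W(1/(eN_k))$.*

When the other particles coincide, $N_k=n-1$. The channel barrier of Anonymous (2026) is therefore

$$u_c=\frac n\beta\,W\Big(\frac1{e(n-1)}\Big),$$

and (5) extends it to all configurations. Throughout, we write

$$a=\frac n{\beta\sigma},\qquad K=e^{a\omega},\qquad p=e^{-nJ_\beta/\sigma},\qquad p^{(k)}=e^{-nJ^{(k)}/\sigma}.$$

Up to normalization, $p$ is the invariant density of (2).

**Corollary 2.2 (Comparison of densities).** *Pointwise,*

$$p^{(k)}\le Kp\quad\text{for every }k,\qquad\qquad (n-1)\,p\le\sum_{k=1}^n p^{(k)}.\tag{7}$$

*Proof.* The first inequality is (5). The coefficients in (4) are nonnegative, sum to one, and are at most $1/(n-1)$. Convexity of the exponential then gives the second. □

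## 3 Barrier flattening at fixed noise

Algorithm 1 of Anonymous (2026) confines the particles to a box. We use its continuous-time counterpart. For a closed set $G\subsetneq\Omega=[0,1]^d$, let

$$\lambda(G)=\inf\Big\{\frac{\int_\Omega|\nabla\psi|^2}{\int_\Omega\psi^2}:\ \psi\not\equiv0\text{ Lipschitz},\ \psi=0\text{ on }G\Big\}.$$

**Assumption 3.1.** We have $f\in C^2(\Omega)$, $n\ge2$ and $\beta,\sigma>0$. The particles follow (2) with normal reflection at $\partial\Omega$. The target $G\subsetneq\Omega$ is closed and $\lambda(G)>0$.

Let $\tau_G$ be the first time some particle is in $G$, that is, the exit time from $D=(\Omega\setminus G)^n$. Let $\mathcal F$ be the $H^1$-closure of the Lipschitz functions on $\Omega^n$ that vanish off $D$. Define

$$\mathcal E(F)=\int|\nabla F|^2p,\qquad \Lambda_f(G)=\sigma\inf_{0\ne F\in\mathcal F}\frac{\mathcal E(F)}{\int F^2p}.$$

The *search rate* $\Lambda_f(G)$ is the principal eigenvalue of the process killed at $\tau_G$. It is the exponential decay rate of $\mathbb P(\tau_G>t)$ for the stationary swarm.

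**Theorem 3.2 (Exact landscape-free search rate).** *Under Assumption 3.1, the following hold.*

1. ***(Uniform bound.)*** *In every dimension,*
$$\Lambda_f(G)\ \ge\ \Lambda_0:=(n-1)\,e^{-\omega n/(\beta\sigma)}\,\sigma\lambda(G).\tag{8}$$
2. ***(Optimality.)*** *For every $d\ge2$, $n\ge2$ and $\beta,\sigma>0$, the factor $(n-1)e^{-\omega n/(\beta\sigma)}$ cannot be replaced by a larger number.*

*Proof of Part 1.* Let $F$ be Lipschitz and vanish off $D$. As a function of $x_k$ it vanishes on $G$, and $p^{(k)}$ does not depend on $x_k$. Using both halves of (7),

$$\mathcal E(F)\ge\frac1K\sum_k\int|\nabla_{x_k}F|^2p^{(k)}\ge\frac{\lambda(G)}K\sum_k\int F^2p^{(k)}\ge\frac{(n-1)\lambda(G)}K\int F^2p.\qquad\square$$

Write $f_G=\inf_{\Omega\setminus G}f$, and let $\mathrm{KL}$ denote relative entropy.

**Corollary 3.3 (Hitting times, unconditional).** *For every initial law $\mu$ on $D$,*

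$$\mathbb E_\mu\tau_G\le\frac2{\Lambda_0}\Big[\log2+\mathrm{KL}(\mu\,|\,\mathrm d\mathbf x)+\frac n\sigma\big(\mathbb E_\mu J_\beta-f_G\big)\Big].\tag{9}$$

*If the closed ball $B(\mathbf x,r)\subset\mathbb R^{nd}$ lies in the interior of $D$, and $r\,|n\nabla J_\beta|\le\sigma$ on it, then*

$$\mathbb E_{\mathbf x}\tau_G\le\frac{r^2}{2\sigma}+\frac2{\Lambda_0}\Big[2+nd\log\frac{\sqrt{nd}}{2r}+\frac n\sigma\big(J_\beta(\mathbf x)-f_G\big)\Big].\tag{10}$$

These bounds involve only $f_G$ and the values of $f$ near the initial particles. Any number of barriers, of any height, may lie between the swarm and the target.

*Remark 3.4 (Explicit cases).* One always has $\lambda(G)\ge\pi^2|G|$. Taking $G=\{f\le\min f+\varepsilon\}$ therefore gives a guarantee for global optimization.

By scaling, (8) holds on a cube of any size. It thus covers the exit of the *unconstrained* dynamics from a bounded open set $O\subset\mathbb R^d$, since a sufficiently distant wall is not touched before the exit. If $O$ lies in a ball of radius $R$, the exit rate is at least $(n-1)\sigma d^2/(4R^2K)$.

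### 3.1 One dimension and the uniform cap

In one dimension the dependence on the initial condition can be removed as well. Let $\mathcal D$ be the class of *double wells*: functions $f\in C^2[0,1]$ with exactly three critical points $z_-<s<z_+$, all interior and nondegenerate, where $z_\pm$ are minima and $f(z_+)<f(z_-)$. They satisfy the hypotheses of Theorem 3.4 of Anonymous (2026) on $[z_-,z_+]$. Let $\mathbf z=(z_-,\dots,z_-)$, and let $\zeta\in(s,z_+)$ be the point with $f(\zeta)=f(z_-)$. From $\mathbf z$ we have $\tau_\zeta\le\tau_{z_+}$. The positive constants $c_n,C_n$ depend only on $n$.

**Theorem 3.5 (The uniform cap is $\omega n/\beta$).** *Let $d=1$.*

1. ***(Every start.)*** *Suppose $[0,1]$ is a union of $m$ intervals on each of which $f$ is monotone. Then for every nonempty closed target $G$ and every $\mathbf x\in\Omega^n$,*
$$\mathbb E_{\mathbf x}\tau_G\le\frac{C_n\,m}\sigma\Big(1+\frac n{\beta\sigma}\Big)e^{\omega n/(\beta\sigma)}.\tag{11}$$
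2. ***(Lower bound from consensus.)*** *If $\beta\sigma\le c_n$, there is $f\in\mathcal D$ with*
$$\mathbb P_{\mathbf z}\Big(\tau_\zeta\ge\frac{c_n}\sigma\,e^{\omega n/(\beta\sigma)}\Big)\ge\frac12.$$

*Consequently, for $\tau=\tau_\zeta$ and for $\tau=\tau_{z_+}$,*

$$\lim_{\sigma\downarrow0}\ \sup_{f\in\mathcal D}\ \sigma\log\mathbb E_{\mathbf z}\tau=\frac{\omega n}\beta.\tag{12}$$

For comparison, the channel of Anonymous (2026) also yields a bound on time, in any dimension. Its prefactor depends on the width of the initial well.

**Proposition 3.6 (The channel exponent).** *Under Assumption 3.1, suppose that $f(z)=f_G$, that $B(z,r)\subset\Omega\setminus G$, and that $f\le f(z)+\sigma/n$ on $B(z,r)$. Then, with $C$ depending only on $nd$,*

$$\mathbb E_{(z,\dots,z)}\tau_G\le\frac C\sigma\Big(r^2+\frac{e^{u_c/\sigma}}{r^{nd}\lambda(G)}\Big).$$

*Remark 3.7 (The limits do not commute).* For a fixed $f\in\mathcal D$, take $G=[\zeta,1]$ and $r$ proportional to $\sqrt\sigma$. This gives

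$$\sup_{f\in\mathcal D}\ \limsup_{\sigma\downarrow0}\ \sigma\log\mathbb E_{\mathbf z}\tau_\zeta\le u_c.$$

For $n\ge3$ this is strictly smaller than (12), by a factor of order $n$. The examples behind (12) have a narrow initial well. Informally, all particles but one leave it before any reaches the next well, so $N_k$ in (5) falls from $n-1$ to $1$.

*Remark 3.8 (The parameters used in practice).* The well benchmarks of Anonymous (2026) use $\beta=10$ and $\sigma=1$. The constant in (3) is then about $3.5$ for $n=5$ and $6.1$ for $n=100$. At these settings the continuous-time swarm has a larger search rate than a Brownian particle on every landscape. As a function of $n$, the constant peaks at $n=1+\beta\sigma/\omega$, here about $37$.

On an interval of length $\ell$, the bound (11) is multiplied by $\ell^2$. Their quartic double well with barrier $h$ has $\ell^2=O(\sqrt h)$. Its mean passage time is therefore $O(\sqrt h)$ at fixed $n,\beta,\sigma$.

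## 4 The price of sign reversal

The Softmin drift pushes sufficiently poor particles uphill. To isolate this effect, replace $J_\beta$ in (2) by the log-mean-exp energy

$$L_\beta(\mathbf x)=-\frac1\beta\log\Big(\frac1n\sum_k e^{-\beta f(x_k)}\Big).$$

Particle $k$ then has drift $-nw_k\nabla f(x_k)$, which is damped but never reversed. Let $\widetilde\Lambda_f(G)$ be the search rate of this dynamics.

**Theorem 4.1 (A cap uniform in the ensemble size).** *In every dimension,*

$$\frac{\widetilde\Lambda_f(G)}{\sigma\lambda(G)}\ \ge\ n\Big(1-\frac1n\Big)^{\max\{1,a\}}\ \ge\ (n-1)\exp\Big(-\frac n{(n-1)\beta\sigma}\Big).$$

*For $d\ge2$, the middle expression is the infimum of the left side over $f$ and $G$. Corollary 3.3 holds for this dynamics with $L_\beta$ in place of $J_\beta$ and $\widetilde\Lambda_f(G)$ in place of $\Lambda_0$.*

Since $\log\frac n{n-1}<\omega$ for $n\ge5$, this constant exceeds the one in (3) for all $n\ge5$ and all $\beta,\sigma$. In the worst case, then, Gibbs weighting alone flattens the barriers, and sign reversal costs a factor of order $n$ in the cap. This agrees with the ablation at $\beta=10$ in Anonymous (2026), which attributes the observed gain to the weights. Sign reversal may still help on particular landscapes.

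## 5 Conclusion

Barrier flattening by the Softmin interaction holds at every noise level, for every smooth objective and in every dimension. For $d\ge2$, the worst-case search rate relative to a Brownian particle is exactly $(n-1)e^{-\omega n/(\beta\sigma)}$. Choosing $\beta\ge\omega n/\sigma$ therefore guarantees at least $1/e$ of the rate of $n-1$ independent Brownian particles.

### 5.1 Limitations and future work

Our results are for continuous time, and a discretization would need a step size adapted to $f$. The Brownian rate $\lambda(G)$ of a small target can be exponentially small in $d$, so removing the barriers does not remove the cost of dimension. For $d=1$, we prove (8) sharp only up to a factor depending on $n$. The two bounds of Theorem 3.5 differ by a factor $C_n(1+a)$, and we do not know whether the factor $m$ in (11) is needed.

## References

A. Agazzi, V. Carlei, M. Romito, and S. Saviozzi. Global optimization via Softmin energy minimization. arXiv:2509.17815, 2025.

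Anonymous. Global optimization via Softmin energy minimization. Submission to ICLR 2027, 2026.

M. C. H. Choi and Y. Wang. Improved Langevin Monte Carlo for stochastic optimization via landscape modification. arXiv:2302.03973, 2023.

J. Dong and X. T. Tong. Spectral gap of replica exchange Langevin diffusion on mixture distributions. arXiv:2006.16193, 2020.

M. Fukushima, Y. Oshima, and M. Takeda. *Dirichlet Forms and Symmetric Markov Processes*. De Gruyter, 2nd edition, 2011.

D. Gilbarg and N. S. Trudinger. *Elliptic Partial Differential Equations of Second Order*. Springer, 2001.

R. Holley and D. Stroock. Logarithmic Sobolev inequalities and stochastic Ising models. *Journal of Statistical Physics*, 46:1159–1194, 1987.

H. Li and W. T. Huh. Pricing multiple products with the multinomial logit and nested logit models: concavity and implications. *Manufacturing & Service Operations Management*, 13(4):549–563, 2011.

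V. G. Maz'ya. Weak solutions of the Dirichlet and Neumann problems. *Trudy Moskovskogo Matematicheskogo Obshchestva*, 20:137–172, 1969.

G. Menz, A. Schlichting, W. Tang, and T. Wu. Ergodicity of the infinite swapping algorithm at low temperature. arXiv:1811.10174, 2018.

S. Ozawa. Singular variation of domains and eigenvalues of the Laplacian. *Duke Mathematical Journal*, 48(4):767–778, 1981.

Y. Zhang, P. Liang, and M. Charikar. A hitting time analysis of stochastic gradient Langevin dynamics. In *Conference on Learning Theory*, pp. 1980–2022, 2017.

## A Dirichlet forms and elliptic estimates

We write $\mathcal E(F,F')=\int\nabla F\cdot\nabla F'\,p$ and $p(S)=\int_Sp$. We use three standard facts.

**(F1) The killed process** (Fukushima et al., 2011, Chapter 4). The reflected diffusion has a transition density and is symmetric on $L^2(p\,\mathrm d\mathbf x)$. When it is killed at $\tau_G$, its Dirichlet form is $\sigma\mathcal E$ with domain $\mathcal F$. As $\Lambda_f(G)>0$, this has the following consequences.

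- If $\mu_D$ is the probability measure proportional to $p\mathbf 1_D$, then $\mathbb P_{\mu_D}(\tau_G>t)\le e^{-\Lambda_f(G)t}$.
- The function $\vartheta(\mathbf x)=\sigma\mathbb E_{\mathbf x}\tau_G$ lies in $\mathcal F$, and $\mathcal E(\vartheta,F)=\int Fp$ for all $F\in\mathcal F$.
- For $\gamma>0$, the function $v(\mathbf x)=\mathbb E_{\mathbf x}e^{-\sigma\gamma\tau_G}$ minimizes $\mathcal E(v)+\gamma\int_Dv^2p$ over $1+\mathcal F$.

Both $\vartheta$ and $v$ are continuous in the interior of $D$, by interior regularity.

**(F2) Moser's estimates** (Gilbarg & Trudinger, 2001, Theorems 8.17 and 8.18). Let $\mathsf A$ be a measurable symmetric matrix field on a ball $B_r\subset\mathbb R^N$, with eigenvalues in $[1/\kappa,\kappa]$. Let $v\ge0$ lie in $H^1(B_r)$. With $C=C(N,\kappa)$:

- if $\operatorname{div}(\mathsf A\nabla v)\ge0$ weakly, then $\operatorname{ess\,sup}_{B_{r/2}}v^2\le Cr^{-N}\int_{B_r}v^2$;
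- if $|\operatorname{div}(\mathsf A\nabla v)|\le1$, then $\sup_{B_{r/4}}v\le C(\inf_{B_{r/4}}v+r^2)$.

**(F3) Inequalities on the cube.** The unit cube has Poincaré constant $\pi^{-2}$. For $q=2+2/n$, the space $H^1([0,1]^n)$ embeds in $L^q$ of the cube and, by trace, in $L^q$ of each face. Let $I\subset[0,1]$ be an interval with endpoint $y$. Rescaling the first coordinate and using $|I|\le1$ gives

$$\Big(\frac1{|I|}\int_{x_1\in I}|F|^q\Big)^{2/q}+\|F(y,\cdot)\|_q^2\le\frac{C_n}{|I|}\int_{x_1\in I}\big(|\nabla F|^2+F^2\big).\tag{13}$$

The next lemma is a form of the estimate of Maz'ya (1969).

**Lemma A.1.** *Let $\Phi(c)=\sup\{p(F\ge1):F\in\mathcal F,\ \mathcal E(F)\le c\}$. Then for every $\mathbf x$,*

$$\sigma\mathbb E_{\mathbf x}\tau_G\le\int_0^\infty\Phi(c)\,\frac{\mathrm dc}{c^2}.$$

*Proof.* Let $\varrho$ be a bounded probability density on $\Omega^n$. By the Lax–Milgram theorem there is $g\in\mathcal F$ with $\mathcal E(g,F)=\int F\varrho$ for all $F\in\mathcal F$. The truncation $F_t=\min\{g_+,t\}/t$ satisfies $\mathcal E(F_t)=\mathcal E(g,F_t)/t\le1/t$. Hence $p(g\ge t)\le\Phi(1/t)$, and

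$$\int\vartheta\varrho=\mathcal E(g,\vartheta)=\int gp\le\int_0^\infty\Phi(1/t)\,\mathrm dt.$$

As $\varrho$ is arbitrary, the claim holds for almost every $\mathbf x$. For the remaining points, use $\vartheta(\mathbf x)\le\sigma t+\mathbb E_{\mathbf x}\vartheta(\mathbf x_t)$, the existence of a transition density, and $t\downarrow0$. □

## B Technical proofs

### B.1 Proofs of Section 2

*Proof of Lemma 2.1.* Since $J^{(k)}$ is an average, some $l\ne k$ has $f(x_l)\le J^{(k)}$. Thus $N_k\ge1$. Separating one term in (1) gives

$$J_\beta=(1-w_k)J^{(k)}+w_kf(x_k).$$

Summing over $k$ gives $nJ_\beta=\sum_k(1-w_k)J^{(k)}+J_\beta$, which is (4).

Put $t=\beta(f(x_k)-J^{(k)})$. Then $w_k=1/(1+N_ke^t)$, so

$$\beta(J_\beta-J^{(k)})=\frac t{1+N_ke^t}.$$

For $y=W(1/(eN_k))$ we have $yN_k=e^{-1-y}$. Therefore $y(1+N_ke^t)=y+e^{t-1-y}\ge t$, with equality at $t=1+y$. Since $W$ is increasing, this proves (5) and its equality case.

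For (6), put $t_l=\beta(f(x_l)-\min_kf(x_k))\ge0$ and $y=W((n-1)/e)$. One $t_l$ is zero, and $(t-y)e^{-t}\le e^{-1-y}$ for all $t$. Hence

$$\sum_l(t_l-y)e^{-t_l}\le-y+(n-1)e^{-1-y}=0,$$

which says that $\sum_lw_lt_l\le y$. □

The same Lambert-function maximization appears in multinomial-logit pricing (Li & Huh, 2011).

### B.2 Proofs of Section 3

**Step profiles.** Our examples are limits of smooth objectives $f_i\ge0$ that converge almost everywhere to a step function with values in $[0,\infty]$. Their densities satisfy $0\le p_i\le1$ and converge almost everywhere. The limit $p$ is computed by omitting the particles at height $\infty$, and it is zero if all particles are at that height. By dominated convergence, $\int|\nabla F|^2p_i$ and $\int F^2p_i$ converge for each fixed Lipschitz $F$. A Rayleigh quotient computed with a step profile is therefore an upper bound for $\inf_f\Lambda_f(G)/\sigma$.

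*Proof of Theorem 3.2, Part 2.* We keep one particle in a thin well and surround a small target by a plateau at the height that saturates (5).

*Step 1: the target.* Let $o$ be the center of $\Omega$. Let $G$ and $P$ be the closed balls about $o$ of radii $\varepsilon$ and $b$, where $b=1/\log(1/\varepsilon)$ if $d=2$ and $b=\varepsilon^{1-1/d}$ if $d\ge3$. Set

$$R(t)=\int_\varepsilon^t\frac{\mathrm dt'}{|\mathbb S^{d-1}|\,t'^{\,d-1}}.$$

As $\varepsilon\downarrow0$, we have $R(b)\to\infty$, $R(b)/R(1/4)\to1$ and $|P|R(b)\to0$. Let $\phi=0$ on $G$, $\phi(y)=R(|y-o|)/R(b)$ on $P\setminus G$, and $\phi=1$ elsewhere. Then $\int|\nabla\phi|^2=1/R(b)$.

Suppose $\psi$ is Lipschitz and vanishes on $G$. By Cauchy–Schwarz, its mean on a sphere about $o$ of radius at most $1/4$ is at most $R(1/4)^{1/2}\|\nabla\psi\|_2$ in absolute value. The same then holds for its mean $\bar\psi$ on $B(o,1/4)$. The Poincaré inequality gives $\|\psi-\bar\psi\|_2\le C_d\|\nabla\psi\|_2$. Thus $\lambda(G)^{-1/2}\le R(1/4)^{1/2}+C_d$, and

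$$1/R(b)\le(1+o(1))\,\lambda(G).\tag{14}$$

*Step 2: the objective and test function.* Fix $\delta<1/8$ and let $S$ be the slab $[0,\delta]\times[0,1]^{d-1}$. Take the profile

$$\beta f=0\ \text{ on }S,\qquad \beta f=1+\omega\ \text{ on }P,\qquad \beta f=\infty\ \text{ elsewhere}.$$

Let $\chi_0$ equal $1$ on $S$, decrease linearly to $0$ across the adjacent layer of thickness $\delta^2$, and vanish beyond it. Put $\chi(\mathbf x)=\max_k\chi_0(x_k)$ and $F=\chi\prod_k\phi(x_k)\in\mathcal F$. The layer and $P$ are disjoint for small $\varepsilon$, so

$$|\nabla F|^2\le|\nabla\chi|^2+\chi^2\sum_k|\nabla\phi(x_k)|^2.$$

*Step 3: the quotient.* If some particle is in $S$ and none is in $P$, then $F=p=1$. Hence

$$\int F^2p\ge1-(1-\delta)^n-n|P|.$$

Almost everywhere on $\{\nabla\chi\ne0\}$, no particle is in $S$. There $p=0$ unless some particle is in $P$. Therefore

$$\int|\nabla\chi|^2p\le n\delta^{-4}|P|=o(1/R(b)).$$

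Now fix $x_k\in P$. If exactly one other particle is in $S$ and no other is in $P$, the equality case of (5) gives $p=1/K$. These configurations of the other particles have measure at most $(n-1)\delta$. Every remaining configuration with $\chi\ne0$ has two particles in $S$, or one in the layer, or a second one in $P$. Their measure is at most $2n^2\delta^2+n|P|$.

Combining these estimates with (14) and letting $\varepsilon\downarrow0$ gives

$$\inf_{f,G}\frac{\Lambda_f(G)}{\sigma\lambda(G)}\le\frac{n\big[(n-1)\delta/K+2n^2\delta^2\big]}{1-(1-\delta)^n}.$$

The right side tends to $(n-1)/K$ as $\delta\downarrow0$. □

*Proof of Corollary 3.3.* By (8) and (F1), $\mathbb E_{\mu_D}e^{\Lambda_0\tau_G/2}\le2$. Apply the Donsker–Varadhan inequality $\mathbb E_PX\le\mathrm{KL}(P|Q)+\log\mathbb E_Qe^X$ to the path laws started from $\mu$ and $\mu_D$. It gives

$$\tfrac12\Lambda_0\,\mathbb E_\mu\tau_G\le\mathrm{KL}(\mu|\mu_D)+\log2.$$

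Moreover,

$$\mathrm{KL}(\mu|\mu_D)=\mathrm{KL}(\mu|\mathrm d\mathbf x)+\frac n\sigma\mathbb E_\mu J_\beta+\log p(D),\qquad p(D)\le e^{-nf_G/\sigma}.$$

This proves (9).

For (10), let $N=nd\ge2$. Draw an independent radius $r'$ with $\mathbb P(r'\le t)=(t/r)^N$ on $[0,r]$, and let $T$ be the exit time from $B(\mathbf x,r')$. Before $T$, the drift of $|\mathbf x_t-\mathbf x|^2$ is at least $2N\sigma-2\sigma\ge2\sigma$. Hence $\mathbb ET\le r^2/(2\sigma)$.

Without drift, $\mathbf x_T$ would be uniform on $B(\mathbf x,r)$. By Girsanov's theorem, its true law $\mu$ has entropy relative to that uniform law at most

$$\frac1{4\sigma}\,\mathbb E\int_0^T|n\nabla J_\beta(\mathbf x_t)|^2\,\mathrm dt\le\frac18.$$

The ball has volume at least $(2r/\sqrt N)^N$, and $nJ_\beta\le nJ_\beta(\mathbf x)+\sigma$ on it. Apply the strong Markov property at $T$, then (9), and use $\log2+1+\frac18<2$. □

*Proof of the bounds in Remark 3.4.* If $\psi=0$ on $G$, then $(\int\psi)^2\le(1-|G|)\int\psi^2$. Thus $|G|\int\psi^2\le\operatorname{Var}\psi\le\pi^{-2}\int|\nabla\psi|^2$. If $\psi$ vanishes outside $B(0,R)$, integration by parts gives $d\int\psi^2=-2\int\psi\,y\cdot\nabla\psi\le2R\|\psi\|_2\|\nabla\psi\|_2$. □

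*Proof of Theorem 3.5, Part 1.* We bound $\Phi$ in Lemma A.1. Let $F\in\mathcal F$ with $\mathcal E(F)\le c$. A function on $[0,1]$ that has a zero satisfies $\|\psi\|_\infty\le\|\psi'\|_2$, so $\lambda(G)\ge1$. Then (8) gives $\int F^2p\le Kc$.

Put $\rho=e^{-nf/\sigma}$ and $K_*=e^{aW((n-1)/e)}$. By (6), $\rho(x_1)\le K_*p$ everywhere, and $p\le\rho(x_1)$ when $x_1$ is a leader. In particular,

$$\int\big(|\nabla F|^2+F^2\big)\rho(x_1)\,\mathrm d\mathbf x\le2KK_*c.\tag{15}$$

*Step 1: decomposition.* Cover $\{F\ge1\}$ by $nm$ sets, according to the index of a leader and the monotonicity interval containing it. It suffices to treat

$$E=\{F\ge1,\ x_1\in I,\ x_1\text{ is a leader}\}.$$

Reflecting if necessary, assume that $f$ is nonincreasing on $I$. Let $z$ be the right endpoint of $I$, and let $g=F(z,\cdot)$. For $j\in\mathbb Z$, let $I_j$ be the interval $I\cap\{e^j\le\rho<e^{j+1}\}$, discarding those of length zero. Up to a null set, $E$ is the union of

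$$S_*=E\cap\{|g|\ge\tfrac12\}\qquad\text{and}\qquad S_j=E\cap\{|g|<\tfrac12,\ x_1\in I_j\}.$$

Set $R_j=\sum_{i\ge j}e^{(j+1-i)/n}|I_i|$. Then $|I_j|\le R_j\le2$ and $\sum_jR_j\le C_n$. Let $L=C_nKK_*$, with $C_n\ge16$ sufficiently large. We claim that each piece $S$ satisfies

$$p(S)\le\min\big\{Tc,\ M,\ M(Lc/M)^{1+1/n}\big\},\tag{16}$$

where $(T,M)=(K,\int_I\rho)$ for $S_*$ and $(T,M)=(4R_j^2,\,e^{j+1}|I_j|)$ for $S_j$. These parameters do not depend on $F$ or $c$.

*Step 2: the piece $S_*$.* First, $p(S_*)\le\int F^2p\le Kc$. For $0<t<\rho(z)$, the set $I\cap\{\rho>t\}$ is an interval with endpoint $z$. Apply the trace part of (13) to it, multiply by its length, and integrate in $t$. With (15), this gives $4M\|g\|_q^2\le Lc$. Since $p\le\rho(x_1)$ on $E$,

$$p(S_*)\le M\,\big|\{|g|\ge\tfrac12\}\big|\le M\min\big\{1,(4\|g\|_q^2)^{q/2}\big\}.$$

As $q/2=1+1/n$, this proves (16) for $S_*$.

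*Step 3: the pieces $S_j$.* On $S_j$ we have $p\le e^{j+1}$ and $F\ge1$. Hence

$$p(S_j)\le M\min\Big\{1,\ \frac1{|I_j|}\int_{x_1\in I_j}|F|^q\Big\}.$$

Since $\rho\ge e^j$ on $I_j$, (13) and (15) give the last two bounds in (16).

For the first bound, differentiate (1) with respect to the value $f(x_1)$:

$$\frac{\partial(nJ_\beta)}{\partial f(x_1)}=nw_1\big[1-\beta(f(x_1)-J_\beta)\big].$$

As observed by Anonymous (2026), this is at least $1$ for a leader, because then $nw_1\ge1$ and $f(x_1)\le J_\beta$. Let $(y,\mathbf x')\in S_j$. The first particle remains a leader as it moves from $y$ to $z$. So for $t\in[y,z]\cap I_i$,

$$\frac{p(y,\mathbf x')}{p(t,\mathbf x')}\le e^{-(f(y)-f(t))/\sigma}=\Big(\frac{\rho(y)}{\rho(t)}\Big)^{1/n}\le e^{(j+1-i)/n}.$$

Almost everywhere on $S_j$ we also have $\frac12\le\int_y^z|\partial_1F(t,\mathbf x')|\,\mathrm dt$. Cauchy–Schwarz then gives

$$p(y,\mathbf x')\le4R_j\int_0^1|\partial_1F(t,\mathbf x')|^2\,p(t,\mathbf x')\,\mathrm dt.$$

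Integrating over $S_j$ yields $p(S_j)\le4R_j|I_j|c\le4R_j^2c$. This proves (16).

*Step 4: summation.* In every case $T\le L$. Substitute $c=Mt$ and split the integral at $t=T^n/L^{n+1}$ and $t=1/T$. The integral of the right side of (16) against $\mathrm dc/c^2$ is then

$$\int_0^\infty\min\Big\{T,\ \frac1t,\ L^{1+1/n}t^{1/n}\Big\}\frac{\mathrm dt}t\le(n+1)\,T\Big(1+\log\frac LT\Big).$$

The piece $S_*$ contributes at most $C_nK(1+\log L)$. For $0<R\le2$ we have $R^2\log(1/(4R^2))\le R$. Since $\sum_jR_j\le C_n$, the pieces $S_j$ together contribute at most $C_n(1+\log L)$. Finally, $\log L\le C_n(1+a)$. Summing over the $nm$ sets and applying Lemma A.1 gives (11). □

*Proof of Theorem 3.5, Part 2.* Put $\delta=1/K$ and $\eta=1/(2n)$. By choosing $c_n$ small, we may assume that $K$ exceeds any given function of $n$. In particular, $\delta\le\eta/2$.

*Step 1: the double wells.* Choose $f_i\in\mathcal D$ with $z_-=\delta/2$, $s=1/4$, $z_+=7/8$, $f_i(z_-)=0$ and $f_i(3/4)>0$, such that

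$$\beta f_i\to0\ \text{ uniformly on }[0,\delta],\qquad \beta f_i\to\infty\ \text{ on }(\delta,\tfrac12),\qquad \beta f_i\to1+\omega\ \text{ on }(\tfrac12,\tfrac34).$$

This is possible because the limit is constant on $[0,z_-]$, nondecreasing on $[z_-,s]$ and nonincreasing on $[s,3/4)$. Let $G=[3/4,1]$. Then $f_i\ge0$ off $G$, and $\tau_G\le\tau_\zeta$ from $\mathbf z$.

Consider a configuration in $D$ with $k$ particles in $[0,\delta]$ and $j\ge1$ particles in $(\frac12,\frac34)$. Since $e^{-1-\omega}=\omega$, its limiting energy is given by

$$\beta J_\beta=\frac{(1+\omega)\,j\omega}{k+j\omega}.$$

This equals $1+\omega$ if $k=0$, and is at least $\omega$ if $k=1$. Separating the cases $k=0$, $k=1$ and $k\ge2$, we get

$$\lim_i\,p_i\big(D\cap\{\max_lx_l>\tfrac12\}\big)\le e^{-a(1+\omega)}+\frac{n\delta}K+n^2\delta^2\le\frac{3n^2\delta}K.$$

Fix $\gamma\in(0,1]$, and let $v_i(\mathbf x)=\mathbb E_{\mathbf x}e^{-\sigma\gamma\tau_G}$ for the objective $f_i$. Use the competitor $v^0=\min\{1,(4\max_lx_l-2)_+\}$ in (F1). This gives

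$$\limsup_i\int_D\big(|\nabla v_i|^2+\gamma v_i^2\big)p_i\le\frac{51n^2\delta}K.\tag{17}$$

*Step 2: a limiting subsolution.* Let $E=\{\mathbf x\in(0,\frac12)^n:\min_lx_l<\delta\}$, a finite union of boxes. By (6), the $p_i$ are bounded below on $E$, uniformly in $i$. They tend to $1$ almost everywhere on $E$, and to $0$ almost everywhere on $(0,\frac12)^n\setminus E$.

By (17), a subsequence of $(v_i)$ converges weakly in $H^1(E)$ and strongly in $L^2(E)$. We pass to this subsequence. Its limit $v\ge0$ is symmetric in the particles, and

$$\int_Ev^2\le\frac{51n^2\delta}{K\gamma}.\tag{18}$$

Let $\varphi\ge0$ be Lipschitz on $\Omega^n$ and vanish where $\max_lx_l\ge\frac12$. The Euler–Lagrange equation for $v_i$ gives

$$\int\nabla v_i\cdot\nabla\varphi\,p_i=-\gamma\int v_i\varphi\,p_i\le0.$$

The part of the left side over $(0,\frac12)^n\setminus E$ tends to zero, by Cauchy–Schwarz and (17). On $E$, we have $p_i\nabla\varphi\to\nabla\varphi$ in $L^2$. Therefore

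$$\int_E\nabla v\cdot\nabla\varphi\le0.\tag{19}$$

*Step 3: a pointwise bound.* Taking $\varphi$ symmetric, we may restrict (19) to $x_1<\dots<x_n$. Use the gap coordinates $y_1=x_1$ and $y_l=x_l-x_{l-1}$, whose Jacobian is one. The ordered part of $E$ contains the box $Q=(0,\delta)\times(0,\eta)^{n-1}$.

Let $\varphi\ge0$ be Lipschitz on $\overline Q$ and vanish on the faces $y_l=\eta$, $l\ge2$. Extend it by zero past these faces, by $\varphi(\delta,\cdot)(2-y_1/\delta)_+$ for $y_1>\delta$, and then symmetrically. The extension is allowed in (19), because $2\delta+(n-1)\eta\le\frac12$. Thus

$$\int_Q\nabla v\cdot\mathsf A\nabla\varphi\le0,$$

where $\mathsf A$ is a constant positive definite matrix depending only on $n$.

Reflect $v$ evenly across the faces $y_l=0$, $l\ge2$, and repeatedly across the hyperplanes $y_1\in\delta\mathbb Z$. Conjugate $\mathsf A$ by the same reflections, which preserves its eigenvalues. The result is a nonnegative weak subsolution on $\mathbb R\times(-\eta,\eta)^{n-1}$. Indeed, if we pull back a nonnegative compactly supported test function from all copies of $Q$ and sum, we obtain a test function of the kind just considered.

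The ball $B(0,\eta)$ is covered, up to a null set, by at most $2^n/\delta$ copies of $Q$. By (F2) and (18),

$$\operatorname*{ess\,sup}_{B(0,\eta/2)}v^2\le\frac{C_n}\delta\int_Ev^2\le\frac{C_n}{K\gamma}.$$

An ordered point of $(0,\delta)^n$ has $|y|\le x_n<\eta/2$. The last bound therefore holds almost everywhere on $(0,\delta)^n$.

*Step 4: return to the smooth objectives.* For large $i$ we have $\frac12\le p_i\le1$ on $(0,\delta)^n$, and $\operatorname{div}(p_i\nabla v_i)\ge0$ there. Apply (F2) on $B(\mathbf z,\delta/2)$ and use the $L^2$ convergence. This gives

$$\limsup_i v_i(\mathbf z)^2\le\frac{C_n'}{K\gamma},$$

with $C_n'$ depending only on $n$. Choose $\gamma=36C_n'/K$, which is at most $1$ for large $K$. Some $i$ then satisfies $v_i(\mathbf z)\le1/(2e)$. For that objective, Markov's inequality gives

$$\mathbb P_{\mathbf z}\big(\tau_G\le1/(\sigma\gamma)\big)\le e\,v_i(\mathbf z)\le\tfrac12.$$

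This proves Part 2. Together with (11) for $m=4$, it gives (12). □

The test function $1-v^0$ also shows that $\limsup_i\Lambda_{f_i}(G)\le C_n\sigma/K$, since $|E|\ge2^{1-n}\delta$. So (8) is sharp for $d=1$ up to a factor depending on $n$. When $K$ is below the threshold used above, a constant objective shows the same.

*Proof of Proposition 3.6.* Normalize $f(z)=0$, and write $B=B(z,r)$ and $\mathbf z=(z,\dots,z)$. On $\Omega\times B^{n-1}$ we have $0\le J^{(1)}\le\sigma/n$ and $N_1\ge(n-1)e^{-\beta\sigma/n}$. The map $t\mapsto W(e^t)$ is $1$-Lipschitz, so (5) gives $nJ_\beta\le u_c+2\sigma$ there. Applying the definition of $\lambda(G)$ in the first coordinate, we get

$$\int_{\Omega\times B^{n-1}}F^2\le\Theta\,\mathcal E(F)\quad\text{for }F\in\mathcal F,\qquad\Theta=\frac{e^{2+u_c/\sigma}}{\lambda(G)}.$$

Take $F=\min\{\vartheta,t\}$ with $t=\inf_{B(\mathbf z,r/4)}\vartheta$. Since $p\le1$ on $D$, (F1) gives $\mathcal E(F)=\mathcal E(\vartheta,F)=\int Fp\le t$. Hence $t^2|B(\mathbf z,r/4)|\le\Theta t$, so $t\le Cr^{-nd}\Theta$.

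On $B(\mathbf z,r)$ we have $e^{-1}\le p\le1$ and $-\operatorname{div}(p\nabla\vartheta)=p$. By (F2), $\vartheta(\mathbf z)\le C(t+r^2)$. □

### B.3 Proofs of Section 4

*Proof of Theorem 4.1.* The invariant density is now $p=(\frac1n\sum_le^{-\beta f(x_l)})^a$. Set

$$p^{(k)}=\Big(\frac1n\sum_{l\ne k}e^{-\beta f(x_l)}\Big)^a=(1-w_k)^a\,p.$$

This function does not depend on $x_k$ and is at most $p$. If $a\ge1$, convexity gives $\sum_k(1-w_k)^a\ge n(1-1/n)^a$. If $a\le1$, the sum is at least $\sum_k(1-w_k)=n-1$. The proof of Theorem 3.2, Part 1, now gives the first inequality. The second follows from $\max\{1,a\}\le1+a$ and $1-1/n\ge e^{-1/(n-1)}$.

For optimality, take $G,P,\phi,S$ from the proof of Theorem 3.2, Part 2, and let $F=\prod_k\phi(x_k)$. Step profiles are again allowed, by dominated convergence.

If $a\ge1$, let $f=\infty$ on $P$ and $f=0$ elsewhere. Then

$$\int F^2p\ge1-n|P|,\qquad\mathcal E(F)\le\frac{n(1-1/n)^a}{R(b)}.$$

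Use (14) and let $\varepsilon\downarrow0$.

If $a\le1$, let $f=0$ on $S$ and $f=\infty$ elsewhere. With $j$ particles in $S$ we have $p=(j/n)^a$. Therefore

$$\int F^2p\ge n^{-a}\big[1-(1-\delta)^n-n|P|\big],\qquad\mathcal E(F)\le\frac{n\big[(n-1)\delta\,n^{-a}+n^2\delta^2\big]}{R(b)}.$$

Using (14), and letting $\varepsilon\downarrow0$ and then $\delta\downarrow0$, gives the constant $n-1$.

Finally, the proof of Corollary 3.3 uses only a lower bound on the search rate and the fact that the energy is at least $f_G$ on $D$. Both hold for $L_\beta$. □
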